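# The Cost of Logical Hypotheses in Incremental Abductive EBL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's incremental abductive explanation-based learner (IA-EBL) learns a target theory of size $n$ with $O(n)$ mistakes, in polynomial time and memory. Its hypotheses are weighted votes of rules, whereas those of its batch predecessor are logical theories, that is, plain sets of rules. This article determines what it costs to keep sets of rules as hypotheses. Learners may be randomized, and we count expected mistakes on presentations of any length that are fixed in advance. For one three-clause initial theory, with targets of $k\ge2$ rules and examples that have at most $D$ explanations, a learner with $s$ bits of memory can be forced to make $\Omega(D/(ks^{1/k}))-1$ mistakes. Polynomial memory therefore forces exponentially many mistakes. For fixed $k$ and rules of logarithmic size, this trade-off is tight up to polylogarithmic factors for mistake bounds between $\log^3D$ and $\sqrt D$. If only the time per example must be polynomial, $O(n^2)$ mistakes suffice. Under the randomized exponential time hypothesis, this is optimal up to a polylogarithmic factor.

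**Keywords.** explanation-based learning, mistake bounds, proper learning, memory lower bounds, set cover

## 1. Introduction

Cohen (1992) introduced A-EBL, an algorithm that specializes an overgeneral theory by selecting a small set of rules that explains the positive examples. He later gave an incremental version, IA-EBL, which stores no examples and has a mistake bound linear in the size $n$ of the target (Cohen, 1994).

The incremental version gives something up. It classifies by a weighted vote, so its hypothesis can no longer be read as a list of rules, and a positive prediction can no longer be justified by a single explanation. Cohen regarded this as its chief drawback. One would like to improve his theorem so that it holds for a learner whose hypotheses are sets of rules, as those of A-EBL are. We call such a learner *logical*.

This article shows how far that improvement can go. With unlimited resources, a randomized logical learner makes $O(n)$ expected mistakes, so the question is one of memory and time. We prove, with no complexity assumption, that a logical learner with polynomial memory makes $2^{\Omega(n)}$ expected mistakes in the worst case. This follows from a trade-off between memory and mistakes, which we nearly match with an algorithm over a wide range of parameters.

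When memory is unrestricted and the time per example is polynomial, the mistake bound is roughly squared. We give a logical learner with $O(n^2)$ expected mistakes. Assuming the randomized exponential time hypothesis, we show that no polynomial-time logical learner beats this by more than a polylogarithmic factor.

## 2. Background

### 2.1. Description of IA-EBL

Each proof of an example $x$ in the initial theory $T_0$ generalizes to a *rule*. We write $\mathcal E_x$ for the set of these rules and call them the *explanations* of $x$. The theory $T_0$ is *tractable* if $\mathcal E_x$ can be listed in time polynomial in the size of $x$. Targets and logical hypotheses are finite sets of rules, which we call *theories*. A theory *covers* $x$ if it meets $\mathcal E_x$.

We name rules by binary strings. The *size* of a rule is one more than the length of its name, and the size of a theory is the sum of the sizes of its rules. With Cohen's encoding of rules, this is his size measure multiplied by $\Theta(\log(|T_0|+1))$. A string that names no rule covers nothing. Logarithms are binary unless written $\ln$.

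IA-EBL adapts WINNOW1 (Littlestone, 1988). Each rule starts with a weight exponentially small in its size, and $x$ is predicted positive if $\mathcal E_x$ has total weight at least $1/2$. The weights in $\mathcal E_x$ are doubled after a false negative and set to zero after a false positive. Only changed weights are stored, so the $O(n)$ mistake bound also gives a polynomial bound on memory.

### 2.2. A simple initial theory

Our algorithms apply to every tractable initial theory. Our lower bounds all use the following one, which we call $T^*$.

```
marked(node(yes,L,R)).
marked(node(M,L,R)) ← marked(L).
marked(node(M,L,R)) ← marked(R).
```

An example is a finite binary tree with some nodes marked `yes`. It has one proof for each marked node, so $T^*$ is tractable. The rule obtained from the node at address $u\in\{0,1\}^*$ covers exactly the trees that are marked at $u$. We name this rule $u$. Its size $|u|+1$ is the number of nodes in its proof, and Cohen's theorem bounds the mistakes of IA-EBL on $T^*$ by $6n+2$.

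Every finite set of strings is $\mathcal E_x$ for a tree $x$ whose size is linear in their total size. We will therefore specify examples by listing their explanations.

## 3. A formal model of logical incremental learning

A *presentation* is a finite or infinite sequence of examples, each labeled according to whether a target theory $S$ covers it. In trial $t$, a logical learner proceeds as follows.

1. It proposes a theory $H_t$, possibly at random.
2. It receives $x_t$, and predicts positive if and only if $H_t$ covers $x_t$.
3. It receives the label and updates its state.

The theory $H_t$ may have any size and need not agree with earlier examples. The presentation is fixed in advance, and we measure the expected number of mistakes.

Randomization is necessary, by a standard argument (Angluin, 1988). Against a deterministic learner, keep a set $V$ of candidates for a one-rule target. If $H_t$ misses $V$, present $V$ as a positive example. Otherwise present one rule of $H_t\cap V$ as a negative example and delete it from $V$. With $D$ initial candidates, this forces $D-1$ mistakes on a target of size $O(\log D)$.

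With unlimited resources, randomization is also sufficient. Give each theory a prior probability proportional to $4^{-size}$, and draw $H_t$ from this prior conditioned on agreement with the past. The probability of a mistake is the fraction of the remaining mass that the trial removes. These fractions sum to $O(n)$, since the mass of $S$ is never removed.

A learner has *$s$ bits of memory* if it carries one of at most $2^s$ states from each trial to the next. It may compute without limit within a trial, and may freely consult the trial number and an infinite random tape.

## 4. Two logical incremental learners

The first learner, shown in table 1, trades mistakes for memory. It is given bounds $k\ge2$ on the number of target rules and $D$ on the number of explanations, and an integer $1\le B\le D$. It builds on the elimination method of Blum (1992), which adopts all explanations of an uncovered positive example. Here each of many experts adopts only one part in $B$.

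*Table 1.* The SPLIT algorithm.

> There is one expert for each $(j_1,\dots,j_{k-1})\in[B]^{k-1}$. It keeps sets of rules $G$ and $C$, initially empty. It proposes $G$ together with a uniformly random member of $C$, if there is one.
>
> **Update of an expert.** On a negative example, remove $\mathcal E_x$ from $G$ and $C$. On the $i$th positive example that $G$ fails to cover:
>
> - If $i\le k-1$, divide $\mathcal E_x$ in a fixed way into $B$ parts of at most $\lceil D/B\rceil$ rules, and add part $j_i$ to $G$.
> - Otherwise, if $C$ is empty, *fill* it with a uniformly random subset of $\mathcal E_x$ of cardinality $\min(B,|\mathcal E_x|)$.
> - Otherwise replace $C$ by $C\cap\mathcal E_x$.
>
> **Master.** Initially all experts are flagged. Use the proposal of a uniformly random flagged expert. After the trial, unflag every expert whose proposal erred. If none remains flagged, flag them all.

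The second learner, shown in table 2, needs no parameters. It keeps weights much as IA-EBL does and samples rules according to them. A sample has a small chance of missing each positive example, and on a long presentation these chances add up without bound. The learner therefore also proposes a random entry from a list of small theories. The list is exponentially long, so it is maintained one entry at a time.

*Table 2.* The SAMPLE algorithm.

> All weights $w(R)$ are initially zero, and $w(\mathcal E_x)$ denotes their sum over $\mathcal E_x$. The algorithm runs in stages $b=1,2,4,\dots$. Each stage begins with an empty list $V$ and an empty set of rules $Z$. Weights persist across stages.
>
> **Propose.** If *ready* (see below), let $G_t$ be a uniformly random entry of $V$. Otherwise let $G_t=\emptyset$. Form $H_t$ by adding to $G_t$ each rule $R$ independently with probability $\min(1,4b\,w(R))$.
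>
> **Update.**
>
> - If $x$ is positive and $w(\mathcal E_x)<1$, *promote*: set $w(R)\leftarrow\max(2w(R),4^{-size(R)})$ for all $R\in\mathcal E_x$.
> - If $x$ is positive, the learner is ready, and $G_t$ does not cover $x$, delete that entry from $V$.
> - If $x$ is negative, zero the weights in $\mathcal E_x$, and add its rules of size at most $b$ to $Z$.
>
> **Maintain.** If not ready, perform one step of the following work. The first $3^b$ steps of a stage append the strings of $\{0,1,\#\}^b$ to $V$. Each string stands for the theory consisting of its $\#$-terminated words. Later steps scan $V$, one entry per step, deleting entries that meet $Z$. The scan starts over whenever $Z$ grows.
>
> The learner is *ready* when a scan is complete and $Z$ has not grown since that scan began. If any deletion empties $V$, stage $2b$ begins.

Both analyses use one elementary fact. If a list shrinks through lengths $v_0\ge v_1\ge\cdots$, with $v_0\ge1$, then

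$$\sum_{i:\,v_i>0}\frac{v_i-v_{i+1}}{v_i}\le\sum_{j=1}^{v_0}\frac1j\le1+\ln v_0.\tag{1}$$

## 5. Results

### 5.1. Limited memory

Let $\mathcal P(k,D)$ be the class of presentations for $T^*$ in which the target has at most $k$ rules, each example has at most $D$ explanations, and all names have length at most $\lceil k\log D\rceil$. For fixed $k$, IA-EBL makes $O(\log D)$ mistakes on this class and stores $O(D\log^2D)$ bits.

**Theorem 1.** *Let $k,D\ge2$ and $s\ge1$. For every logical learner with $s$ bits of memory, there is a presentation in $\mathcal P(k,D)$ on which its expected number of mistakes is at least*

$$\frac{D}{20000\,k\,s^{1/k}}-1.$$

**Proof.** We construct a random sequence on which every theory errs regularly. We then show that a learner with little memory hardly notices when the sequence is altered to fit a target. Put

$$N=\lfloor D/4\rfloor,\qquad P=\left\lfloor\frac{N}{500\,k\,s^{1/k}}\right\rfloor .$$

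It suffices to force $P/10$ expected mistakes, and we may assume $P\ge1$. Let $h=20kP$ and $m=\lfloor N(N/h)^{k-1}\rfloor$. Since $h/N\le1/(25s^{1/k})$,

$$\frac{45sP}{m}\le\frac{45s}{10k}\left(\frac hN\right)^k\le\frac{45}{12500}<\frac1{240}.\tag{2}$$

*The rules.* There are $N$ *common* rules and $m$ *rare* rules $r_1,\dots,r_m$. As $N+m\le D^k$, their names can be chosen short enough.

To each $r_i$ we attach a set $A_i$ of at most $k-1$ common rules, so that no set $J$ of $h$ common rules contains $A_i$ for more than $3N$ indices $i$. To see that this is possible, form each $A_i$ by $k-1$ independent uniform draws. For fixed $J$, the number of such indices is binomial with mean at most $N$. By the Chernoff bound it exceeds $3N$ with probability at most $(e^2/27)^N<2^{-N}$, and there are at most $2^N$ sets $J$.

The possible targets are $S_i=A_i\cup\{r_i\}$. For each set $J$ of $h$ common rules, let $x_J$ be the example explained by the common rules outside $J$ and by those $r_i$ with $A_i\subseteq J$. It has at most $4N\le D$ explanations, and every $S_i$ covers it.

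*The sequence.* Let $L=\max(2^N,2(m+N))$. The distribution $Q$ generates $P$ rounds of $L$ independent trials. In each trial, draw a set $Y$ that contains each rare rule with probability $1/L$ and each common rule with probability $1/(hL)$, independently. If $Y\ne\emptyset$, present a negative example whose only explanation is the first member of $Y$. Otherwise present $x_J$ as a positive example, for a uniformly random $J$.

Every fixed theory errs in such a trial with probability at least $1/(2L)$. Indeed, any specified rules are all absent from $Y$ with probability at least $1/2$, and there are three cases.

- The theory contains a rare rule. That rule is the sole member of $Y$ with probability at least $1/(2L)$.
- It contains more than $h$ common rules. Each is the sole member of $Y$ with probability at least $1/(2hL)$.
- It contains no rare rule, and its common rules lie in some $J$. It then fails to cover $x_J$, which is presented with probability at least $2^{-N}/2$.

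Fix the learner's random tape, and let $X\le P$ count the rounds that contain a mistake. Each round contains one with probability at least $1-e^{-1/2}$, so $\mathbb E_QX\ge P/3$.

Let $Q_i$ be $Q$ conditioned on $r_i$ never entering $Y$. Under $Q_i$, some rule of $A_i$ enters $Y$ at some time with probability at most $kP/h=1/20$. Unless this happens, the sequence is a presentation of $S_i$. To compare $Q_i$ with $Q$ we use a lemma.

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent bits, each equal to 1 with probability at least $1/4$. Let $\Gamma$ be a random variable with at most $2^{s+1}$ values, and put $\rho_i(\gamma)=\Pr[\Gamma=\gamma\mid Z_i=1]/\Pr[\Gamma=\gamma]$. Then $\sum_i\mathbb E(\rho_i(\Gamma)-1)^2\le45s$.*

**Proof.** We have $0\le\rho_i\le4$ and $\mathbb E\rho_i=1$. The function $\rho\ln\rho-\rho+1$ vanishes with its derivative at 1, and its second derivative is at least $1/4$ on $(0,4]$. It is therefore at least $(\rho-1)^2/8$ on $[0,4]$. Hence the mutual information, in nats, satisfies

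$$I(Z_i;\Gamma)\ge\tfrac14\,\mathbb E[\rho_i\ln\rho_i]\ge\tfrac1{32}\,\mathbb E(\rho_i-1)^2.$$

Since the $Z_i$ are independent, $\sum_iI(Z_i;\Gamma)$ is at most the entropy of $\Gamma$, which is at most $2s\ln2$. ∎

Let $\Gamma_p$ record the learner's state after round $p$ and whether it erred in that round. Condition on $\Gamma_1,\dots,\Gamma_{p-1}$, and apply the lemma to $\Gamma_p$, with $Z_i$ indicating that $r_i$ never enters $Y$ in round $p$. These bits are independent, and each equals 1 with probability $(1-1/L)^L\ge1/4$. Call the resulting ratio $\rho_{p,i}$. The learner's behavior in a round depends on earlier rounds only through its state. So the likelihood ratio of $(\Gamma_1,\dots,\Gamma_P)$ under $Q_i$ relative to $Q$ is $\Lambda_i=\prod_p\rho_{p,i}$.

Draw a sequence from $Q$ and, independently, a uniform index $i$. The variables $y_p=\rho_{p,i}-1$ are martingale differences, so lemma 1 and (2) give

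$$\mathbb E\Big(\sum_py_p\Big)^2=\mathbb E\sum_py_p^2\le\frac1{240}.$$

By Markov's inequality, except with probability $(16+4)/240=1/12$ we have both $|\sum y_p|\le1/4$ and $\sum y_p^2\le1/4$. In that case every $|y_p|\le1/2$, so $\ln(1+y_p)\ge y_p-y_p^2$, and $\Lambda_i\ge e^{-1/2}>3/5$. Since $X$ is a function of the records,

$$\frac1m\sum_i\mathbb E_{Q_i}X=\mathbb E[X\Lambda_i]\ge\frac35\left(\frac P3-\frac P{12}\right)=\frac{3P}{20}.$$

Sequences that are not presentations of $S_i$ contribute at most $P/20$ to the left side. The others contribute at least $P/10$, for every random tape. Averaging over the tape, some presentation of some $S_i$ causes at least $P/10$ expected mistakes. ∎

**Theorem 2.** *For fixed $k\ge2$, SPLIT uses $O((B^k+DB^{k-2})\log D)$ bits of memory and makes $O((D/B)\log^2D)$ expected mistakes on $\mathcal P(k,D)$.*

**Proof.** Each of the $B^{k-1}$ experts stores $O(D/B+B)$ rules, a flag, and a counter that stops at $k$. This gives the memory bound.

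Choosing $j_1,j_2,\dots$ in turn, we obtain a *good* expert, each of whose adopted parts contains a target rule. That rule is new, because $G$ did not cover the example, and it is never removed. This expert makes at most $k-1$ mistakes in trials where it adopts a part. Its set $G$ covers at most $(k-1)\lceil D/B\rceil$ negative examples, since each removes a rule.

After $k-1$ adoptions, at most one target rule is missing from $G$, and it explains every positive example that $G$ misses. Each filling of $C$ captures this rule with probability at least $B/D$, after which $C$ never becomes empty. So there are at most $D/B$ fillings in expectation, each costing one mistake. Any other mistake requires that the chosen member of $C$ be removed in that trial. By (1), these add at most $1+\ln B$ expected mistakes per filling. The good expert thus makes $O((D/B)\log D)$ expected mistakes.

Now fix the experts' random choices. By (1), the master makes $O(\log D)$ expected mistakes between successive resets of the flags. Each reset requires a new mistake by the good expert, and the bound follows. ∎

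**Corollary 1.**

*(a) Fix $k\ge2$, and let $\log^3D\le M\le\sqrt D$. The least memory with which a logical learner can guarantee at most $M$ expected mistakes on $\mathcal P(k,D)$ is $(D/M)^k$, up to factors polylogarithmic in $D$.*

*(b) If a logical learner for $T^*$ has memory polynomial in $n$ and the size of the largest example, then its worst-case expected number of mistakes is $2^{\Omega(n)}$.*

**Proof.** For (a), theorem 1 gives the lower bound. For the upper bound take $B=\Theta((D/M)\log^2D)$. For large $D$ we have $\sqrt D\le B\le D$, so $DB^{k-2}\le B^k$.

For (b), with $k$ fixed and $D$ large, targets and examples have size at most $D^2$. The memory is thus at most $D^c$, for a positive integer $c$ independent of $k$. Taking $k=2c$ in theorem 1 gives $\Omega(\sqrt D)$ mistakes with $n=O(\log D)$. ∎

### 5.2. Limited time

**Theorem 3.** *For every tractable initial theory and every presentation of a target of size at most $n$, where $n\ge1$, SAMPLE makes at most $36n^2+12n+1$ expected mistakes. Its time per trial is polynomial in $n$ and the size of the largest example seen so far.*¹

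**Proof.** Once $b\ge n$, some entry of $V$ stands for the target, and that entry is never deleted. So every stage reached has $b<2n$, and these values of $b$ sum to less than $4n$.

Each promotion involves a target rule of weight less than 1. The weight of a target rule $R$ never decreases, and reaches 1 after $2\,size(R)+1$ promotions of $R$. Hence there are at most $3n$ promotions. Since $\sum_R4^{-size(R)}\le1/2$, each adds at most $3/2$ to the total weight. The total weight ever set to zero is therefore at most $9n/2$.

*False positives.* The sampled rules cover a negative example with probability at most $8n\,w(\mathcal E_x)$, and the weight $w(\mathcal E_x)$ is then set to zero. These probabilities sum to at most $36n^2$.

When the learner is ready, no entry of $V$ meets $Z$. If some entries cover a negative example, then $Z$ grows, and all those entries are deleted before the learner is ready again. By (1), $G_t$ causes at most $1+b\ln3$ expected false positives in stage $b$, and at most $9n$ in all.

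*False negatives.* At most $3n$ occur at promotions. In any other positive trial $w(\mathcal E_x)\ge1$, so the sample misses $x$ with probability at most $e^{-4b}$, independently of $G_t$.

Fewer than $2^b$ rules have size at most $b$, so stage $b$ starts at most $2^b$ scans. It therefore has at most $3^b(1+2^b)$ trials that begin with the learner not ready. In ready trials, $G_t$ misses at most $3^b$ positive examples, since each miss deletes an entry. Thus $G_t$ misses at most $2\cdot6^b$ positive examples in the stage. The expected number of these false negatives is at most $\sum_b2(6e^{-4})^b<1$.

Adding the four contributions gives the bound. As for time, only explanations of the at most $3n$ promoted examples can have nonzero weight. A trial also performs polynomially many operations on $V$ and $Z$, whose entries and addresses have $O(n)$ bits. ∎

The *randomized exponential time hypothesis* implies that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $\nu$ clauses in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). The next theorem allows the learner time polynomial in the whole history, so it also covers rerunning A-EBL after every example.

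**Theorem 4.** *Assume the randomized exponential time hypothesis. For every $0<\alpha<1$ there is a constant $C$ such that no logical learner for $T^*$ does both of the following:*

1. *It runs in time polynomial in $n$ and the total size of the examples seen.*
2. *For all large $n$, it makes at most $n^2/\log^Cn$ expected mistakes on every presentation of a target of size at most $n$.*

*This holds even if the learner is told $n$ and all rules that occur have size at most $n^\alpha$.*

**Proof.** Let $\mathcal F$ be a family of subsets of a set $U$ of *items*. A *hitting set* is a set of items that meets every member of $\mathcal F$. We need two lemmas. The first converts a gap in the size of hitting sets into a gap in mistakes.

**Lemma 2.** *Let $|U|\le2^\ell$, $F=|\mathcal F|$, and let $g$ be a positive integer. In time polynomial in $2^\ell$, $F$ and $g$, one can generate a random labeled sequence, using rules of size $2\ell+1$, with these properties.*

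*(a) If there is a hitting set of $K$ items, the sequence is always a presentation of a target of size $K(2\ell+1)$.*

*(b) If there is no hitting set of at most $g$ items, every logical learner makes at least $g\ell/50$ mistakes, with probability tending to 1 as $\ell\to\infty$.*

**Proof.** The rules are the pairs $(u,z)\in U\times\{0,1\}^\ell$. Give each item $u$ an independent uniform secret $z_u\in\{0,1\}^\ell$ and a counter $c_u=0$. In each of $T=\lfloor g\ell(F+1)/8\rfloor$ trials, choose uniformly among the following $F+1$ options.

- For $X\in\mathcal F$, present the positive example with explanations $X\times\{0,1\}^\ell$.
- Select each item with $c_u<\ell$ independently with probability $1/g$, and increment the counters of the selected items. Present the negative example explained by all $(u,z)$ such that $u$ is selected and $z$ differs from $z_u$ in bit $c_u$.

For (a), take the rules $(u,z_u)$ with $u$ in the hitting set.

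For (b), suppose that all counters are below $\ell$. If the items mentioned in $H_t$ miss some $X\in\mathcal F$, the learner errs with probability at least $1/(F+1)$. Otherwise $H_t$ contains rules with $g$ distinct items. The next bits of their secrets are independent of the past. So if the negative option is chosen, each of these $g$ rules explains the example independently with probability $1/(2g)$. In either case the conditional probability of a mistake is at least $1/(3(F+1))$.

Some counter reaches $\ell$ with probability at most

$$2^\ell\binom T\ell\big(g(F+1)\big)^{-\ell}\le(e/4)^\ell .$$

We can couple the process with a binomial variable of mean $T/(3(F+1))\ge g\ell/24-1$ which, outside this event, is at most the number of mistakes. Chebyshev's inequality completes the proof. ∎

The second lemma supplies instances in which the target size $K\ell$ and the gap $g/K$ are both nearly linear in the size of a formula.

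**Lemma 3.** *For every integer $d\ge2$ there is a constant $c$ such that, for large $\nu$, a 3-CNF formula $\varphi$ with $\nu$ clauses can be converted in time $2^{o(\nu)}$ into $(U,\mathcal F)$ and integers $K,\ell,g$ with*

$$|U|\le2^\ell,\qquad \nu\le K\ell\le\nu\log^c\nu,\qquad \ell=\Theta\big((K\ell)^{1/d}\big),\qquad \frac{K\nu}{\log^c\nu}\le g\le K\nu .$$

*If $\varphi$ is satisfiable, there is a hitting set of $K$ items. Otherwise there is none of at most $g$ items.*

**Proof.** We use the quasilinear PCP theorem (Ben-Sasson & Sudan, 2008; Dinur, 2007), with the reduction to bounded occurrence of Papadimitriou and Yannakakis (1991). Together they give constants $\gamma>0$ and $\Delta$, and a polynomial-time map from $\varphi$ to a 3-CNF formula $\psi$, with the following properties.

- The formula $\psi$ has $v\le\nu\log^{O(1)}\nu$ variables, each in at most $\Delta$ clauses.
- If $\varphi$ is satisfiable, so is $\psi$.
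- Otherwise every assignment falsifies at least $\gamma v$ clauses of $\psi$.

By taking disjoint copies we may assume $v\ge\nu$.

*The items.* Let $q=\lceil v^{1/d}\rceil$, and identify the variables with distinct points of $[q]^d\subseteq[6q]^d$. The greedy Gilbert–Varshamov construction finds, in time $2^{O(q)}$, a binary linear code of length $6q$, dimension $q$ and relative distance at least $1/4$. Order its coordinates so that the first $q$ carry the message.

The grid $[6q]^d$ has $K=d(6q)^{d-1}$ axis-parallel *lines*. An item is a line together with a codeword written along it. Put

$$\ell=2q,\qquad j=\lceil10\log\nu\rceil,\qquad \tau=\lceil2\Delta j^d/\gamma\rceil,\qquad w=3\tau(d+1)j^d,$$

$$h=\left\lfloor\frac{\nu}{w^2\log\nu}\right\rfloor,\qquad g=\left\lfloor\frac{Kh}{j^d}\right\rfloor .$$

Then $|U|=K2^q$, $K\ell=\Theta(v)$, and $w$ is polylogarithmic in $\nu$. The numerical claims follow.

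*The family.* A *probe* consists of a set $W$ of at most $w$ points, a set $\mathcal M$ of at most $w$ lines, and, for each $L\in\mathcal M$, at most $h$ *permitted* bit patterns on $L\cap W$. A *solution* of the probe is a map $W\to\{0,1\}$ that has a permitted pattern on every $L\in\mathcal M$ and satisfies every clause of $\psi$ whose variables all lie in $W$.

For each probe with no solution, $\mathcal F$ contains the set of all items whose line is in $\mathcal M$ and whose pattern on $W$ is not permitted. There are $2^{O(w\log\nu+hw^2)}=2^{o(\nu)}$ probes, and each is tested by trying at most $2^w$ maps. Since also $q=o(\nu)$, the construction takes time $2^{o(\nu)}$.

*The satisfiable case.* Write a satisfying assignment on $[q]^d$, with zeros at unused points, and encode along each axis in turn. By linearity, the resulting array has a codeword on every line. This gives $K$ items. The array satisfies all clauses, so in a probe with no solution it has a forbidden pattern on some line of $\mathcal M$. The $K$ items therefore form a hitting set.

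*The unsatisfiable case.* Let $Y$ be a set of at most $g$ items. We find a member of $\mathcal F$ that $Y$ misses. The *list* of a line is the set of codewords that $Y$ places on it. Call a line *light* if its list has at most $h$ members. At most $K/j^d$ lines are not light.

For each axis $a$, draw a sequence $J_a$ of $j$ independent uniform elements of $[6q]$. For $p\in[q]^d$ and $0\le a\le d$, let

$$W_a(p)=\{p_1\}\times\dots\times\{p_a\}\times J_{a+1}\times\dots\times J_d,\qquad W(p)=\bigcup_aW_a(p).$$

Thus $W_0=W_0(p)$ does not depend on $p$, and $W_d(p)=\{p\}$. Let $\mathcal M(p)$ consist of the lines in direction $a$ through points of $W_a(p)$, for $1\le a\le d$. Call $p$ *good* if all these lines are light, and call a clause good if all its variables are good.

We can fix the $J_a$ so that both of the following hold.

(i) Any two codewords in the list of a light line in direction $a$ differ somewhere on $J_a$.

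(ii) At most $\gamma v/2$ clauses are not good.

Indeed, (i) fails with probability at most $Kh^2(3/4)^j\le\nu^3\nu^{-4}$. For (ii), let $p$ be uniform in $[q]^d$. Each of the at most $dj^{d-1}$ lines defining $\mathcal M(p)$ has $d-1$ independent fixed coordinates, each uniform on $[q]$ or $[6q]$. It therefore equals any given line with probability at most $q^{1-d}$. So $p$ fails to be good with probability at most

$$dj^{d-1}\cdot\frac K{j^d}\cdot q^{1-d}=O(1/j).$$

The expected number of clauses that are not good is thus $O(\Delta q^d/j)=o(v)$, and Markov's inequality shows that (ii) fails with probability $o(1)$.

For good $p$, call a map $W(p)\to\{0,1\}$ *admissible* if on each line of $\mathcal M(p)$ it agrees with some codeword in that line's list. Two admissible maps that agree on $W_0$ agree at $p$. To see this, suppose that they agree on $W_{a-1}(p)$, and take a line in direction $a$ through a point of $W_a(p)$. Its points with $a$th coordinate in $J_a$ lie in $W_{a-1}(p)$. By (i), the two maps follow the same codeword on this line. They therefore agree on $W_a(p)$, and the claim follows by induction.

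Each map $\sigma:W_0\to\{0,1\}$ now defines an assignment $f_\sigma$ to the variables. If $p$ is good and some admissible map extends $\sigma$, let $f_\sigma(p)$ be its value at $p$. Otherwise let $f_\sigma(p)=0$.

By (ii), each $f_\sigma$ falsifies at least $\gamma v/2$ of the at most $\Delta v$ good clauses. Draw $\tau$ good clauses independently and uniformly. The probability that some $f_\sigma$ satisfies them all is at most

$$2^{j^d}\big(1-\gamma/(2\Delta)\big)^\tau<1.$$

So there is a set $\Psi$ of at most $\tau$ good clauses that no $f_\sigma$ satisfies entirely.

Form a probe by taking the unions of $W(p)$ and of $\mathcal M(p)$ over the variables $p$ of $\Psi$. On each line, permit exactly the restrictions of the codewords in its list. There are at most $w$ points and $w$ lines, and all the lines are light, so this is indeed a probe.

A solution of this probe would be admissible on each $W(p)$. It would therefore agree on the variables of $\Psi$ with $f_\sigma$, where $\sigma$ is its restriction to $W_0$, and so would falsify a clause of $\Psi$. Hence the probe has no solution. The corresponding member of $\mathcal F$ contains no item of $Y$, by the choice of permitted patterns. ∎

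Returning to the theorem, apply lemma 3 with $d=\lceil2/\alpha\rceil$, and put $n=K(2\ell+1)$ and $C=3c+1$. For large $\nu$, the rules of lemma 2 have size at most $n^\alpha$. Also $\nu\le n\le3\nu\log^c\nu$, so

$$\frac{n^2}{\log^Cn}\le\frac{\nu^2}{200\log^c\nu}\le\frac{g\ell}{200}.$$

Suppose that the learner exists. Run it on the sequence of lemma 2, substituting the empty theory if it ever overruns its time bound. Declare $\varphi$ satisfiable if it makes fewer than $g\ell/50$ mistakes.

If $\varphi$ is satisfiable, part (a) and Markov's inequality show that this answer is given with probability at least $3/4$. Otherwise part (b) shows that it is given with probability $o(1)$. The whole computation takes time $2^{o(\nu)}$, contrary to the hypothesis. ∎

### 5.3. Summary of results

Table 3 collects the bounds. Those in the last two rows depend on long presentations, which the mistake-bound model permits. This dependence cannot be removed. For a known number $T\ge2$ of trials, one can drop the list from SAMPLE and replace $4b$ by $\lceil\ln T\rceil$. The proof of theorem 3 then gives $O(n\log T)$ expected mistakes with polynomial memory.

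*Table 3.* Worst-case expected mistakes for $T^*$.

| Hypotheses | Resources | Mistakes |
|---|---|---|
| Weighted votes | Polynomial time and memory | $O(n)$ (Cohen, 1994) |
| Sets of rules | Unlimited | $O(n)$ |
| Sets of rules | Polynomial time per example | $O(n^2)$, optimal up to a polylogarithmic factor under the randomized exponential time hypothesis |
| Sets of rules | Polynomial memory | $2^{\Omega(n)}$ |

## 6. Related work

Learning with restricted hypotheses goes back to Angluin (1988). Hanneke et al. (2021) nearly characterize the mistake bounds of deterministic learners of this kind. Chase and Mehalel (2026) show that randomized proper learners can achieve $O(d\log T)$ mistakes in $T$ trials on classes of Littlestone dimension $d$, and that some classes require this many. These results place no limit on computation. In our problem an unrestricted learner makes $O(n)$ mistakes for every $T$, so the losses proved here are due to memory and time.

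The closest lower bounds concern online set cover. Korman (2004) proved that polynomial-time algorithms must lose a product of two logarithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Lemma 2 follows his idea of compounding an offline hardness gap with information that is revealed gradually. Doron-Arad and Naor (2026) prove that, with $m$ sets, polynomial memory forces a competitive ratio of $\Omega(m/\log m)$. An online covering algorithm pays for every set that it ever uses. A logical learner may discard rules freely and pays only for wrong predictions, so those bounds do not directly apply to it.

Our algorithms also borrow from this literature. Rounding multiplicative weights to a cover is the method of Alon et al. (2009), and Gupta et al. (2021) sample from an exponential list of candidate covers. The master in SPLIT is a simple randomized expert algorithm (Littlestone & Warmuth, 1994). The entropy argument in lemma 1 is standard (Bar-Yossef et al., 2004), and Shamir (2014) uses it to hide a special coordinate from a learner with small memory.

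Lemma 3 is a hardness result for set cover with a small optimum. Lin et al. (2023) obtain a nearly logarithmic gap with an optimum that is roughly the cube of the gap. Guruswami and Ren (2026) and Lin and Zheng (2026) obtain nearly logarithmic gaps when the optimum is a fixed parameter, which corresponds here to targets with a few long rules. Theorem 4 concerns many short rules, so it needs the number of items to be small as well. The decoding step in its proof adapts the list decoding and local list recovery of tensor codes (Gopalan et al., 2011; Hemenway et al., 2017).

## 7. Conclusions

The weighted vote in IA-EBL cannot be replaced by a set of rules without a substantial loss. With polynomial memory, the best mistake bound becomes exponential. With polynomial time per example and unrestricted memory, it is at most quadratic, and nearly quadratic under the randomized exponential time hypothesis.

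Two gaps remain. We have not determined the exact memory needed for mistake bounds above $\sqrt D$, and a polylogarithmic factor separates theorems 3 and 4. Our lower bounds concern hypotheses of the form that A-EBL produces. They do not apply to logic programs that invent new predicates in order to simulate a vote.

## Notes

1. Time is measured on a random-access machine that can draw a uniform integer from a given range.

## References

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., & Naor, J. (2009). The online set cover problem. *SIAM Journal on Computing, 39(2)*.

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2(4)*.

Bar-Yossef, Z., Jayram, T.S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences, 68(4)*.

Ben-Sasson, E., & Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM Journal on Computing, 38(2)*.

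Blum, A. (1992). Learning Boolean functions in an infinite attribute space. *Machine Learning, 9(4)*.

Chase, Z., & Mehalel, I. (2026). Optimal randomized proper online learning. arXiv:2609.21445.

Cohen, W.W. (1992). Abductive explanation-based learning: A solution to the multiple inconsistent explanation problem. *Machine Learning, 8(2)*, 167–219.

Cohen, W.W. (1994). Incremental abductive EBL. *Machine Learning, 15*, 5–24.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM, 54(3)*.

Doron-Arad, I., & Naor, J. (2026). A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183.

Gopalan, P., Guruswami, V., & Raghavendra, P. (2011). List decoding tensor products and interleaved codes. *SIAM Journal on Computing, 40(5)*.

Gupta, A., Kehne, G., & Levin, R. (2021). Random order set cover is as easy as offline. arXiv:2111.06842.

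Guruswami, V., & Ren, X. (2026). Almost optimal FPT inapproximability for k-SetCover. arXiv:2609.19685.

Hanneke, S., Livni, R., & Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Proceedings of the Conference on Learning Theory*.

Hemenway, B., Ron-Zewi, N., & Wootters, M. (2017). Local list recovery of high-rate tensor codes and applications. In *Proceedings of the Symposium on Foundations of Computer Science*.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63(4)*.

Korman, S. (2004). *On the use of randomization in the online set cover problem*. Master's thesis, Weizmann Institute of Science.

Lin, B., Ren, X., Sun, Y., & Wang, X. (2023). Constant approximating parameterized k-SetCover is W[2]-hard. In *Proceedings of the Symposium on Discrete Algorithms*.

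Lin, B., & Zheng, X. (2026). Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2(4)*, 285–318.

Littlestone, N., & Warmuth, M.K. (1994). The weighted majority algorithm. *Information and Computation, 108(2)*.

Papadimitriou, C.H., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences, 43(3)*.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems*.
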